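\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\numberwithin{equation}{section}

\title{The complexity of connecting zero-one tables\\ by a minimal Markov basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara and Takemura asked when a minimal Markov basis connects the zero-one tables of every fiber, and gave sufficient conditions. We prove that this question is PSPACE-complete. It is so already for univariate regression with $n$ equally spaced levels, where the minimal Markov basis is not unique, consists of moves of degree two, and is given as the input. For this model and every large odd $n$, we construct a minimal Markov basis which connects zero-one tables, but needs $2^{\Omega(n)}$ steps between two tables that are two steps apart if an entry 2 is allowed. We also show that the rule of Hara and Takemura for discarding a sum of two moves with one sign cancellation cannot be extended to an efficient exact test for two cancellations, unless $\mathrm{P}=\mathrm{PSPACE}$. Finally, over all configurations, we determine the possible sets of common upper bounds on the cells under which a minimal Markov basis connects all fibers. They are the finite and the cofinite sets.
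\end{abstract}

\noindent
{\it Key words:} bounded tables, diameter, distance reduction, logistic regression, PSPACE-completeness

\section{Introduction}

The conditional tests of \cite{DS} walk through a fiber by the moves of a Markov basis. If every count must be zero or one, a step which produces an entry 2 is rejected, and the walk may no longer reach all admissible tables. \cite{HT} asked when a minimal Markov basis, or another small subset of the Graver basis, survives this restriction. They gave sufficient conditions in terms of crossing patterns. They deduced that a square-free move can be discarded if it is the sum of two retained square-free moves with exactly one sign cancellation. They remarked that each model seems to need its own argument, and they posed the problem of describing what happens when the upper bound on the cells varies.

Connectivity is known for particular models. The basic moves connect two-way tables under arbitrary positive bounds (\cite{RY}). In univariate logistic regression with equally spaced levels and at least one trial at each level, it suffices to shift two successes by one level in opposite directions. This was stated by \cite{CDDH} and proved in \cite{HTY}. In the negative direction, \cite{DO} showed that Markov bases of three-way tables can contain arbitrarily complicated moves. That result does not address the case where a small basis is already at hand. To our knowledge, the complexity of the question of Hara and Takemura has not been determined.

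In this paper we show that the question is PSPACE-complete (Theorem \ref{thm:pspace}). Hardness holds for the equally spaced regression model just mentioned. This model has many minimal Markov bases, all of degree two, and the input is one of them. The conditions of Hara and Takemura work by establishing distance reduction, which is a property in coNP. Our result shows that no condition in coNP is necessary and sufficient, unless $\mathrm{coNP}=\mathrm{PSPACE}$. It also locates the limit of their rule for discarding moves: with two cancellations in place of one, it is PSPACE-hard to tell whether the move can be discarded.

The same construction gives an unconditional bound (Theorem \ref{thm:long}). For every large odd number $n$ of levels, there is a minimal Markov basis which connects zero-one tables, but for which forbidding the entry 2 increases a distance from two to $2^{cn}$. This is optimal up to the constant $c>0$. We also answer the problem of varying the bound, for a fixed basis and a bound common to all cells (Theorem \ref{thm:bounds}).

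The closest work in method is that of \cite{GKMP}. They proved that connectivity of the solutions of a Boolean formula under changes of one variable is PSPACE-complete, and that the diameter can be exponential. We borrow their use of a clock and their method of rewriting constraints without changing connectivity. In their problem the set of states can be designed freely. In ours it is fixed by two linear equations, the moves must form a minimal Markov basis, and every zero-one table counts, although almost none of them encodes a computation. Most of our work goes into connecting these other tables without creating a shortcut.

Notation is fixed in the remainder of this section. Section \ref{sec:conn} shows how to extend a prescribed set of moves to a minimal Markov basis while controlling all zero-one fibers. Section \ref{sec:lower} derives the lower bounds, Section \ref{sec:bounds} treats other upper bounds on the cells, and Section \ref{sec:remarks} lists some remaining questions.

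\subsection{Notation and preliminaries}

A configuration is an integer matrix $A$ whose row space contains $(1,\dots,1)$. Its columns are indexed by cells. A table is a nonnegative integer vector $x$, and a fiber is the set of tables with a given value of $Ax$. A move is an integer vector $z=z^+-z^-$ with $Az=0$. Its degree is the sum of the entries of its positive part $z^+$. It is square-free if its entries lie in $\{0,\pm1\}$. We write $e_i$ for the unit vector of cell $i$. A \emph{cancellation} in $z+z'$ is a cell where $z$ and $z'$ have opposite signs.

Sets of moves are taken up to sign. A finite set $\cB$ of moves is a Markov basis if it connects every fiber. It \emph{connects zero-one tables} if any two zero-one tables in the same fiber are joined by steps from $\cB$ through zero-one tables. Unless we say otherwise, paths and distances in Sections \ref{sec:conn} and \ref{sec:lower} are taken within zero-one tables.

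Our main object is
\[
A_n=\begin{pmatrix}1&1&\cdots&1\\ 1&2&\cdots&n\end{pmatrix}.
\]
Its fibers are the conditional sample spaces of Poisson regression on the levels $1,\dots,n$. Their zero-one tables are those of logistic regression with one trial at each level. Translating the levels does not change the moves.

A table $e_a+e_b$, possibly with $a=b$, is called a \emph{pair} and written $\{a,b\}$. The pairs with $a+b=t$ form a fiber $P_t$. A move of degree two is the difference of two pairs in the same $P_t$. We call these pairs its \emph{sides} and view the move as an edge between them. The moves of degree two form a Markov basis of $A_n$ (\cite{HTY}, Proposition 1). Hence a set of moves is a Markov basis exactly when it connects each $P_t$. This gives the following special case of the description of minimal Markov bases in \cite{TA}:
\begin{quote}
\emph{The minimal Markov bases of $A_n$ are obtained by choosing a spanning tree on each $P_t$.}
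\end{quote}
In particular, they have $O(n^2)$ elements and can be recognized in polynomial time.

\section{Some results on connectivity}
\label{sec:conn}

Throughout this section $n\ge 9$ is odd. We first give a set of moves which takes care of most tables, and which leaves the trees almost undetermined on pairs of even cells.

For $1\le i\le n-2$ put $h_i=e_{i+2}-e_i$, and let
\[
\cH=\{h_i-h_j \mid i\ne j,\ \text{at least one of $i,j$ is odd}\}.
\]
The \emph{spread} of a pair of even cells $a\le b$ is the move
\[
e_{a-1}+e_{b+1}-e_a-e_b .
\]
It is \emph{short} if $b=a+2$. A zero-one table is \emph{mixed} if both 0 and 1 occur in its odd cells.

\begin{proposition}
\label{prop:mixed}
Any two mixed tables in the same fiber of $A_n$ are connected by $\cH$ and the short spreads.
\end{proposition}

\begin{proof}
Put $T(x)=\sum_i i\,x(i)$. Say that $x$ has type $(p,k)$ if it has $p$ ones in even cells and $k$ ones in odd cells. Then $T(x)\equiv k \pmod 2$. Let $x\neq y$ be mixed tables in the same fiber.

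\medskip\noindent
{\bf Case 1.} Suppose that $x$ and $y$ have the same type. Then $y-x=\sum_i c_ih_i$ with integers $c_i$, and $T(x)=T(y)$ gives $\sum_i c_i=0$. Setting $c_i=0$ outside $1\le i\le n-2$, we have $y(i)-x(i)=c_{i-2}-c_i$.

Take a maximal run $i_0,i_0+2,\dots,i_1$ of indices with $c_i>0$. Then $x(i_0)=1$ and $x(i_1+2)=0$. Hence $x+h_i$ is a zero-one table for some $i$ in the run. The same argument for negative coefficients, applied to $x+h_i$, gives $j$ with $c_j<0$ such that $x'=x+h_i-h_j$ is a zero-one table. By induction on $\sum_i|c_i|$, it suffices to connect $x$ to $x'$.

If $i$ or $j$ is odd, one move of $\cH$ does this. Suppose that both are even. The supports of $h_i$ and $h_j$ are disjoint, since otherwise $x'-x$ has an entry $\pm2$. So $x-h_j$ is also a zero-one table. Since $x$ is mixed, there is an odd $l$ such that $x-h_l$ or $x+h_l$ is a zero-one table. Accordingly we go from $x$ to $x'$ through $x+h_i-h_l$ or through $x-h_j+h_l$.

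\medskip\noindent
{\bf Case 2.} Otherwise we may assume that the types of $x$ and $y$ are $(p,k)$ and $(p-2r,k+2r)$ with $r\ge1$. We shall find a table of type $(p,k)$ in the same fiber to which a short spread can be added. The result is a mixed table of type $(p-2,k+2)$, so Case 1 and induction on $r$ then finish the proof.

Let $W$ be the set of zero-one words of length $n-4$ and type $(p-2,k)$. Because $x$ and $y$ are mixed, $0<k<(n-3)/2$. Thus each word in $W$ has both 0 and 1 in its odd positions. The tables of type $(p,k)$ to which a short spread can be added are
\[
w_1\cdots w_{j-1}\ \ 0\ 1\ w_j\ 1\ 0\ \ w_{j+1}\cdots w_{n-4}
\qquad (w\in W,\ j \text{ odd}).
\]
The value of $T$ on this table is
\[
F(w,j)=\sum_i i\,w_i+2w_j+4\sum_{i>j}w_i+2j+4 .
\]
Let $G$ be the set of these values. We have to show that $T(x)\in G$.

We first show that $G$ contains every integer congruent to $k$ modulo 2 between its minimum and its maximum. Whenever the terms are defined,
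\begin{align}
F(w+h_t,j)-F(w,j)&=2 \qquad \text{if } j\notin\{t,t+1,t+2\}, \label{eq:hop}\\
F(w,j+2)-F(w,j)&=4-2w_j-4w_{j+1}-2w_{j+2}. \label{eq:shift}
\end{align}
A word has at least three odd positions, so the steps in \eqref{eq:hop} and \eqref{eq:shift} connect all $(w,j)$. Such a step changes $F$ by at most 2, except for \eqref{eq:shift} with $w_j=w_{j+1}=w_{j+2}$, where the change is $\pm4$. It suffices to show that the middle value is then attained.

Reversing all words, or complementing all words, replaces $F$ by a constant minus $F$. Both operations preserve the property of having 0 and 1 in odd positions. We may therefore assume that $w_j=w_{j+1}=w_{j+2}=0$ and that $w_t=1$ for some odd $t<j$. Take the largest such $t$. The middle value $F(w,j)+2$ equals
\[
\begin{cases}
F(w+h_t,j) & \text{if } t<j-2,\\
F(w,j-2) & \text{if } t=j-2 \text{ and } w_{j-1}=1,\\
F(w+h_t,j-2) & \text{if } t=j-2 \text{ and } w_{j-1}=0.
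\end{cases}
\]

It remains to show that $\min G\le T(x)\le\max G$. Among tables of type $(p-2s,k+2s)$, the minimum of $T$ is
\[
m(s)=(p-2s)(p-2s+1)+(k+2s)^2 ,
\]
attained by packing the ones of each parity to the left. We have $T(x)\ge m(0)$ and $T(x)=T(y)\ge m(r)$. Since $m$ is convex, also $T(x)\ge m(1)$. Look at the five cells $2p-3,\dots,2p+1$. If $p\ge k+2$, the packed table of type $(p,k)$ reads $01010$ there, so $m(0)\in G$. If $p\le k+1$, the packed table of type $(p-2,k+2)$ reads $10101$ there. Subtracting a short spread turns this into $01110$, so $m(1)\in G$. In both cases $\min G\le T(x)$. Reversing the order of the cells gives $T(x)\le\max G$.
\end{proof}

We next describe the sets of moves which we shall place on the even cells.

\begin{definition}
A \emph{system} consists of a finite set $S$ of integers, two disjoint subsets $S_0,S_1\subset S$ with $S_1\neq\emptyset$, and a set $\cD$ of moves $e_c+e_d-e_a-e_b$, where $a,b,c,d\in S$ are distinct and $a+b=c+d$. A zero-one table on $S$ is an \emph{exit} if it has a 1 in some cell of $S_0$ or a 0 in some cell of $S_1$. The \emph{depth} of the system is the largest distance under $\cD$ from a zero-one table on $S$ to the set of exits. It is infinite if some table is connected to no exit.
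\end{definition}

The depth is at least one, since not every table is an exit.

\begin{condition}[Triangularity]
\label{cond:tri}
The moves of $\cD$ are ordered so that the support of each contains a cell, called its \emph{pivot}, which lies in the support of no earlier move.
\end{condition}

\begin{theorem}
\label{thm:extend}
Consider a system satisfying Condition \ref{cond:tri}, with $S\subset[-R,R]$ for a positive integer $R$. Let $n\ge 80R+31$ be odd. In time polynomial in $n$ one can construct a minimal Markov basis $\cB$ of $A_n$ and square-free moves $z',z''\in\cB$ with the following properties.
\begin{enumerate}
\item[(i)] $\cB$ connects zero-one tables if and only if the system has finite depth.
\item[(ii)] The sum $z=z'+z''$ has exactly two cancellations and is square-free of degree two. It is not in $\cB$, and $\cB\cup\{z\}$ connects zero-one tables.
\item[(iii)] There are zero-one tables $x$ and $x+z$ whose distance under $\cB$ is at least the depth of the system. The table $x+z'$ has one entry 2, and its other entries are 0 or 1.
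\end{enumerate}
\end{theorem}

\begin{proof}
Multiply all elements of $S$ by 20. Translate the $n$ levels by an even number so that they include $[-40R-15,\,40R+15]$. The two end levels remain odd. Put $f=4$ and $g=10$. Call the cells of $S\cup\{f,g\}$ \emph{special} and the other even cells \emph{spare}. Write $S_1=\{s_1,\dots,s_q\}$.

The side of a move of $\cD$ which contains its pivot is called a \emph{child pair}. Each child pair contains a cell lying in no earlier child pair. Hence the child pairs are distinct and, viewed as edges on the vertex set $S$, form a forest.

\medskip\noindent
{\bf Construction.} To each of the following pairs we assign a special cell outside the pair, called its \emph{guard}. The \emph{guard move} replaces the pair by its guard and the partner shown in the last column.
\[
\begin{array}{l|c|c}
\text{pair} & \text{guard} & \text{partner}\\ \hline
\{a,b\}\subset S,\ a\ne b,\ \text{not a child pair} & f & a+b-4\\
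\{f,a\},\ a\in S & g & a-6\\
\{f,g\} & s_1 & 14-s_1\\
\{g,s_i\},\ i<q & s_{i+1} & 10+s_i-s_{i+1}\\
\{g,a\},\ a\in S\setminus(S_0\cup\{s_1,\dots,s_{q-1}\}) & f & a+6
\end{array}
\]
All partners lie among the levels. Reduction modulo 20, together with $s_i\ne s_{i+1}$, shows that they are spare.

Let $\cB$ consist of $\cH$, $\cD$, the guard moves, and the spreads of all pairs of even cells which are neither child pairs nor listed above. The pairs which receive a spread are the pairs $\{a,a\}$, the pairs containing a spare cell, and the pairs $\{g,a\}$ with $a\in S_0$. Distinct special cells differ by at least 4, so $\cB$ contains all short spreads.

For odd $t$, the moves of $\cH$ form a path through $P_t$. For even $t$, they form a path through the pairs of odd cells in $P_t$. Every other move of $\cB$ has been assigned to a pair of even cells, a move of $\cD$ being assigned to its child pair. Each pair of even cells has received exactly one move. Follow these moves from pair to pair. A child pair leads to the child pair of an earlier move or to a guarded pair. A guarded pair leads to a pair with a spare cell, and a spread leads to a pair of odd cells. So we always arrive at the path. Therefore $\cB$ is a spanning tree on each $P_t$, and it is a minimal Markov basis.

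\medskip\noindent
{\bf Tables which are not mixed.} The map $x\mapsto(1,\dots,1)-x$ sends zero-one fibers to zero-one fibers and preserves adjacency. So it is enough to study tables which vanish on all odd cells. We identify such a table with its support $X$. If $|X|\le1$, the table is alone in its fiber. If $|X|\ge2$, its fiber contains a mixed table, obtained by spreading two elements of $X$. Say that $X$ \emph{escapes} if it is connected to a mixed table. By Proposition \ref{prop:mixed}, $\cB$ connects zero-one tables if and only if every $X$ with $|X|\ge2$ escapes. The same holds for any set of moves containing $\cB$.

Call $X$ \emph{locked} if $X=Y\cup\{f,g\}$, where $Y\subset S$ is not an exit. We claim that every $X$ with $|X|\ge2$ which does not escape is locked.

Such an $X$ contains no spare cell, and no pair $\{g,a\}$ with $a\in S_0$, since otherwise a spread applies. If $X$ contains a guarded pair, then it contains the guard. Otherwise the guard move would apply and produce a spare cell. Moreover $|X|\ge3$, because the route described above leads from any pair of distinct even cells to a pair of odd cells, and uses only pairs of distinct cells. In particular $X$ meets $S$.

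If $f\in X$, the second row of the table gives $g\in X$. If $g\in X$, the last two rows give $f\in X$. If neither lies in $X$, then $X$ contains three cells of $S$. Two of them do not form a child pair, because the child pairs form a forest. The first row then gives $f\in X$, a contradiction. Hence $f,g\in X$. It follows that $X\cap S_0=\emptyset$, and the third and fourth rows give $S_1\subset X$. This proves the claim.

\medskip\noindent
{\bf Locked tables.} A move applicable to a locked set $X$ has one side contained in $X$ and the other disjoint from $X$. The only moves of $\cB$ with a side in $X$ are moves of $\cD$ and guard moves of pairs in $X$. A guard move does not apply, because $X$ contains all guards. Thus a path starting at a locked set $Y\cup\{f,g\}$ uses only $\cD$ until $Y$ becomes an exit. At that point the set escapes, by the claim. This proves (i).

Let $z'$ be the guard move of $\{f,g\}$, and let $z''$ be the spread of $\{s_1,14-s_1\}$. They cancel exactly in the cells $s_1$ and $14-s_1$. Their sum $z$ replaces $f,g$ by two distinct odd cells. It is not in $\cB$, since it closes a triangle in $P_{14}$. It takes every locked set to a mixed table, which proves (ii). For (iii), let $Y$ be farthest from the exits and let $x$ have support $Y\cup\{f,g\}$. Every path from $x$ to $x+z$ first follows $\cD$ to an exit. The only entry of $x+z'$ outside $\{0,1\}$ is a 2 in cell $s_1$.
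\end{proof}

\section{Lower bounds for logistic regression}
\label{sec:lower}

By Theorem \ref{thm:extend}, it remains to construct triangular systems whose depth is large or hard to decide. We need $R$ to be linear in the size of the computation, in order to obtain an exponent linear in $n$.

\subsection{From formulas to systems}

By a \emph{formula} we mean a conjunction of clauses with at most three literals each, together with two distinguished variables. Its length is the number of variables plus the number of clauses. Two solutions are adjacent if they differ in one variable. A solution is a \emph{goal} if both distinguished variables equal 1. The \emph{depth} of the formula is the largest distance from a solution to the set of goals, possibly infinite.

\begin{proposition}
\label{prop:formula}
From a satisfiable formula of length $L$ one can construct in polynomial time a system satisfying Condition \ref{cond:tri}, with $S\subset[-R,R]$ and $R=O(L)$. Its depth is at least that of the formula, and is finite if and only if that of the formula is finite.
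\end{proposition}

\begin{proof}
{\bf Step 1: rewriting the clauses.} This step is a faithful expression in the sense of \cite{GKMP}. Delete every clause which contains a variable and its negation. Add variables $t,t'$ with the clauses $t$, $t'$, $t\vee\neg t'$ and $t'\vee\neg t$. For every old variable $u$, add $t\vee u$ and $t\vee\neg u$. The graph of solutions is unchanged, and now every literal occurs. Repeat literals so that every clause has exactly three occurrences. We call the variables present so far \emph{original}, and identify $\neg u$ with $1-u$.

For each literal take a rooted tree whose leaves correspond to its occurrences. The root is the literal and has one child. Every other inner vertex has two children. All vertices except the root are new zero-one variables. Replace the clauses by the constraints
\begin{equation}
\label{eq:constraints}
\alpha\ge\beta,\qquad\qquad 1\le w_1+w_2+w_3\le2 .
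\end{equation}
The first is imposed for each parent $\alpha$ and child $\beta$. The second is imposed for the three leaves $w_1,w_2,w_3$ belonging to each clause.

A solution of \eqref{eq:constraints} restricts to a solution of the formula. Conversely, the extensions of a given solution of the formula form a nonempty connected set. Indeed, working away from the roots, we can raise all inner variables to the values of their literals. After that, the leaves equal to 1 in a clause can be any one or two of its true occurrences, and these choices are connected.

Two adjacent solutions of the formula can be extended by the same values of the new variables. To see this, note that each clause has a literal true in both solutions, since no clause contains a variable and its negation. Give the value 1 to one such leaf for each clause and to the new variables above it, and give 0 to the others. Hence paths of solutions lift to paths for \eqref{eq:constraints}. In the other direction, paths for \eqref{eq:constraints} restrict to paths which are no longer.

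\medskip\noindent
{\bf Step 2: cells and moves.} For the moment cells are symbols. Let $C$ contain the following cells, each labelled by an affine function of the variables:
\begin{itemize}
\item $[v]$ for each variable $v$;
\item $[1-v]$ for each original variable and each leaf $v$;
\item $[1-\alpha+\beta]$ for each parent $\alpha$ and child $\beta$;
\item $[2-w_1-w_2-w_3]$ for each clause.
\end{itemize}
All labels take values in $\{0,1\}$ exactly at the solutions of \eqref{eq:constraints}. We call the resulting zero-one tables on $C$ \emph{consistent}.

Let $z_v$ be the vector of coefficients of the variable $v$ in the labels. It has two entries $+1$ and two entries $-1$:
\[
\begin{array}{l|l|l}
v & +1 & -1\\ \hline
\text{original} & [v],\ [1-(1-v)+\beta'] & [1-v],\ [1-v+\beta]\\
\text{inner} & [v],\ [1-\alpha+v] & [1-v+\beta],\ [1-v+\beta']\\
\text{leaf} & [v],\ [1-\alpha+v] & [1-v],\ \text{the cell of its clause}
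\end{array}
\]
On consistent tables, applying $\pm z_v$ is the same as changing $v$ while keeping \eqref{eq:constraints}. We take $[v]$ as the pivot of $z_v$. It occurs in no other $z_{v'}$.

\medskip\noindent
{\bf Step 3: detecting inconsistent tables and goals.} A \emph{test} prescribes values in two or three cells of $C$. A table \emph{triggers} the test if it has these values. We use the following tests.
\begin{enumerate}
\item[(a)] For the cells $[v]$ and $[1-v]$, the values $00$ and the values $11$.
\item[(b)] For the cells $a=[\alpha]$, $b=[1-\alpha+\beta]$, $c=[\beta]$, the values $110$, $00*$, $0{*}1$ and $*01$, where $*$ means that the cell is not used. These describe the failures of the equation $x(a)+x(b)-x(c)=1$.
\item[(c)] If $c$ is the cell of a clause, the equation $w_1+w_2+w_3+x(c)=2$ fails exactly when three of its four terms are all 1 or all 0. This gives eight tests. Each involves at least two of the $w_i$, and $w_i$ can be read from $[w_i]$ or from $[1-w_i]$. We choose the cells so that each test prescribes two ones and one zero.
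\item[(d)] For the cells $[v]$ of the two distinguished variables, the values $11$.
\end{enumerate}
A zero-one table on $C$ triggers some test if and only if it is inconsistent or represents a goal. Every test on three cells prescribes two ones and one zero.

For each test, complete the cells where it prescribes 1 to a pair by adding new cells, and put these new cells in $S_1$. Complete the cells where it prescribes 0 to a pair in the same way, and put these new cells in $S_0$. Introduce the move which replaces the first pair by the second. Different tests use different new cells, and one new cell of each test is its pivot. Let $S=C\cup S_0\cup S_1$, and let $\cD$ list the $z_v$ followed by the test moves. Then $|S|=O(L)$, $S_1\ne\emptyset$, and Condition \ref{cond:tri} holds.

At a table which is not an exit, a test move cannot be applied backwards. It can be applied forwards exactly when the test is triggered, and the result is an exit. So inconsistent tables and goals are at most one step from an exit, while at every other table which is not an exit only moves $\pm z_v$ can apply. By Step 1, this gives both assertions on the depth.

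\medskip\noindent
{\bf Step 4: placing the cells.} We need an injective map $\pi$ from $S$ to the integers of absolute value $O(L)$ such that
\begin{equation}
\label{eq:balance}
\sum_{c\in S}z(c)\,\pi(c)=0\qquad(z\in\cD).
\end{equation}
Take the positions of the cells which are not pivots as free parameters. By \eqref{eq:balance}, the position of $[v]$ is a signed sum of three distinct parameters. The position of the pivot of a test is a signed sum of at most nine parameters, counted with multiplicity. Thus every position is an integer linear form in the parameters. Each cell lies in a bounded number of moves, so each parameter occurs in a bounded number of forms.

We check that the forms are distinct. For cells of $C$ this holds because the supports of two different $z_v$ share at most one cell.

The new cells of a test on two cells $a,b$ have the forms $\tau$ and $\pi(a)+\pi(b)-\tau$, or the forms $\tau$ and $\tau\pm(\pi(a)-\pi(b))$. Here $\tau$ is a parameter which occurs nowhere else. So these two forms differ from each other and from all the rest.

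Finally consider a test prescribing 1 in $a,b$ and 0 in $c$. Its new cell $d$ has $\pi(d)=\pi(a)+\pi(b)-\pi(c)$. Write the equation in (b) or (c) in terms of the cells chosen for this test, and let $\psi$ be its coefficient vector on $C$. The equation is an identity between labels, so $\psi$ is orthogonal to every $z_v$. Its entries lie in $\{0,\pm1\}$, and at most four are nonzero. After a change of sign if necessary,
\[
\psi(a)=\psi(b)=1,\qquad \psi(c)=-1 .
\]
Extend $\psi$ to a solution of \eqref{eq:balance}. Then $\psi(d)=3$, so the form of $d$ differs from the form of every cell of $C$. Suppose that the new cell $d'$ of another test on three cells also has $\psi(d')=3$. Then this test too prescribes 1 in two cells where $\psi=1$, and 0 in a cell where $\psi=-1$. Since $\psi$ has at most four nonzero entries on $C$, the two tests differ by the replacement of one cell. Hence $\pi(d)-\pi(d')$ is the difference of the forms of two distinct cells of $C$, which is not zero.

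Now choose the parameters one at a time. The difference of two forms excludes at most one value of the last parameter occurring in it. Each parameter occurs in $O(L)$ such differences. Hence nonnegative integer values of size $O(L)$ can be chosen so that all positions are distinct.
\end{proof}

\subsection{From iterated maps to formulas}

Call a word $\xi\in\{0,1\}^k$ \emph{terminal} if $\xi_1=1$. Let $\gamma$ be a map from $\{0,1\}^k$ to itself which fixes all terminal words. Let $\Gamma$ be the undirected graph with the edges $\{\xi,\gamma(\xi)\}$.

\begin{proposition}
\label{prop:map}
From a Boolean circuit of size $L\ge k$ computing $\gamma$, with gates of fan-in at most two, one can construct in polynomial time a satisfiable formula of length $O(L)$. Its depth is finite if and only if every orbit of $\gamma$ reaches a terminal word. Its depth is at least the distance in $\Gamma$ from any word to the terminal words.
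\end{proposition}

\begin{proof}
Let $\Gamma'$ be the bipartite graph on two copies of $\{0,1\}^k$ in which a left vertex $\xi$ is joined to a right vertex $\eta$ if $\eta=\xi$ or $\eta=\gamma(\xi)$. By De Morgan's laws, this relation is computed by a circuit with $O(L)$ AND and OR gates whose inputs are literals in $\xi$ and $\eta$.

The variables of the formula are four words $\xi,\hat\xi,\eta,\hat\eta$, two bits $\lambda,\mu$, and one variable for each gate. Let $o$ be the variable of the output gate. We require
\[
\lambda\vee\mu,\qquad \lambda\Rightarrow(\xi=\hat\xi),\qquad
\mu\Rightarrow(\eta=\hat\eta),\qquad (\lambda\wedge\mu)\Rightarrow o .
\]
We also require each gate variable to be at most the AND, respectively the OR, of its two inputs. All this takes $O(L)$ clauses with at most three literals. The distinguished variables are $\lambda$ and $\xi_1$.

Say that a solution lies over the left vertex $\xi$ if $(\lambda,\mu)=(1,0)$, over the right vertex $\eta$ if $(\lambda,\mu)=(0,1)$, and over $(\xi,\eta)$ if $(\lambda,\mu)=(1,1)$. In the last case $o=1$, so $(\xi,\eta)$ is an edge of $\Gamma'$ by monotonicity of the gates. While $\lambda=1$, a change of one variable cannot alter $\xi$, because $\xi=\hat\xi$. The same holds for $\mu$ and $\eta$. Hence a step either stays over the same vertex or edge, or passes between an edge and one of its ends.

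The solutions over a vertex form a nonempty connected set. Indeed, we can lower the gate variables to 0, starting from the output, and then the two unconstrained words can be changed freely. The solutions over an edge also form a nonempty connected set, since we can raise the gate variables to their true values, starting from the inputs. From a solution over an edge we reach either end by setting $\lambda$ or $\mu$ to 0.

Thus the components of the graph of solutions correspond to those of $\Gamma'$. Identifying the two copies of each word, we see that they also correspond to those of $\Gamma$. A component contains a goal exactly when the corresponding component of $\Gamma$ contains a terminal word. A path from a solution over the left vertex $\xi$ to a goal gives a path in $\Gamma$, of no greater length, from $\xi$ to a terminal word.

Finally, since terminal words are fixed, the orbit of $\xi$ reaches a terminal word if and only if that of $\gamma(\xi)$ does. So a component of $\Gamma$ contains a terminal word if and only if all its orbits reach one.
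\end{proof}

\subsection{Complexity and length of paths}

\begin{theorem}
\label{thm:pspace}
\begin{enumerate}
\item[(i)] Given $n$ and a minimal Markov basis of $A_n$, it is PSPACE-complete to decide whether the basis connects zero-one tables.
\item[(ii)] Suppose that we are given a set of square-free moves of degree two of $A_n$, and three of its elements $z'$, $z''$ and $z'+z''$, where the sum has exactly two cancellations. Even under the promise that the set connects zero-one tables, it is PSPACE-hard to decide whether it still does so without $z'+z''$.
\end{enumerate}
\end{theorem}

\begin{proof}
A zero-one table takes $n$ bits, so a path between two given tables can be guessed in polynomial space. Nondeterministic polynomial space equals PSPACE (\cite{Sav}). Running through all pairs of zero-one tables shows that the problem in (i) lies in PSPACE.

For hardness, fix a deterministic machine using polynomial space, and an input. Encode its configurations by strings of $\kappa$ bits, with $\kappa$ polynomial in the length of the input. If the machine accepts, it does so in fewer than $2^\kappa$ steps. Let a word $\xi$ consist of the bit $\xi_1$, such a string, and a clock with values $0,\dots,2^\kappa-1$. Define $\gamma(\xi)$ by the first applicable rule below.
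\begin{enumerate}
\item If $\xi_1=1$, change nothing.
\item If the string is an accepting configuration, set $\xi_1=1$.
\item If the clock is $2^\kappa-1$, reset it to 0 and replace the string by the initial configuration.
\item Advance the clock by one, and replace the string by its successor configuration if it has one.
\end{enumerate}
A circuit for $\gamma$ can be constructed in polynomial time. Every orbit becomes terminal or is reset, and after a reset it becomes terminal if and only if the machine accepts. Hence the machine accepts if and only if all orbits reach a terminal word.

Apply Proposition \ref{prop:map}, Proposition \ref{prop:formula} and Theorem \ref{thm:extend} in turn. We obtain in polynomial time a minimal Markov basis $\cB$ which connects zero-one tables if and only if the machine accepts. This proves (i). Moves which are not square-free never join two zero-one tables. So (ii) follows from Theorem \ref{thm:extend}(ii) by taking the square-free moves of $\cB$ together with $z'+z''$.
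\end{proof}

If a set of moves fails to be distance reducing for zero-one tables, the failure is witnessed by two tables and can be checked in polynomial time. Theorem \ref{thm:pspace} rules out every criterion for connectivity whose failure has such short witnesses, unless $\mathrm{coNP}=\mathrm{PSPACE}$. The next result needs no assumption from complexity theory.

\begin{theorem}
\label{thm:long}
There is a constant $c>0$ such that, for every sufficiently large odd $n$, the configuration $A_n$ has a minimal Markov basis $\cB$ and zero-one tables $x,y$ with the following properties.
\begin{enumerate}
\item[(i)] $\cB$ connects zero-one tables.
\item[(ii)] The tables $x$ and $y$ differ in four cells. They are joined by two moves of $\cB$, through a table with one entry 2 and all other entries 0 or 1.
\item[(iii)] Every path from $x$ to $y$ through zero-one tables uses at least $2^{cn}$ moves of $\cB$.
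\end{enumerate}
\end{theorem}

\begin{proof}
Read $\xi\in\{0,1\}^k$ as a binary number with leading bit $\xi_1$. Put $\gamma(\xi)=\xi+1$ if $\xi_1=0$, and $\gamma(\xi)=\xi$ otherwise. This map has a circuit of size $O(k)$. Every orbit reaches a terminal word, and the distance in $\Gamma$ from 0 to the terminal words is $2^{k-1}$.

Propositions \ref{prop:map} and \ref{prop:formula} give a system with $R=O(k)$ whose depth is finite and at least $2^{k-1}$. Take $k=\lfloor\varepsilon n\rfloor$, with the constant $\varepsilon>0$ so small that $80R+31\le n$ for large $n$. Now apply Theorem \ref{thm:extend} and put $y=x+z$.
\end{proof}

There are only $2^n$ zero-one tables, so the exponent in (iii) has the best possible order.

\section{Tables with other upper bounds}
\label{sec:bounds}

We now allow arbitrary configurations. For a finite set $\cB$ of moves, let $U(\cB)$ be the set of positive integers $b$ such that, in every fiber, $\cB$ connects the tables with entries in $\{0,\dots,b\}$ through such tables. \cite{HT} suggested that $b=1$ is the most stringent bound. One might therefore expect that $1\in U(\cB)$ forces $U(\cB)$ to contain all bounds. In fact the only restriction is that the answer is eventually constant.

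\begin{theorem}
\label{thm:bounds}
For every configuration and every finite set $\cB$ of moves, $U(\cB)$ is finite or cofinite. Conversely, every finite or cofinite set of positive integers equals $U(\cB)$ for some configuration with a unique minimal Markov basis $\cB$.
\end{theorem}

\begin{proof}
Every move is a sum, without cancellations, of elements of the Graver basis, which is finite (\cite{Stu}). Let $M$ bound the absolute values of the entries of these elements. For the first assertion it suffices to show that if $b\in U(\cB)$ and $b'>b\ge M$, then $b'\in U(\cB)$.

As in Proposition 2.1 of \cite{HT}, two tables in the same fiber which are bounded by $b'$ are joined through such tables by elements of the Graver basis. Let $x,y$ be consecutive tables on this path, and put $v(i)=\max\{x(i),y(i),b\}-b$. The entries of $x-v$ and $y-v$ lie in $\{0,\dots,b\}$. Join these two tables by $\cB$ under the bound $b$, and add $v$ to the whole path. This joins $x$ to $y$ under the bound $b'$.

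For the converse, note that the fibers of a block diagonal configuration are products. If each block has a unique minimal Markov basis, their union is the unique minimal Markov basis of the whole, and its set $U$ is the intersection of the sets $U$ of the blocks. The configuration $(1\ 1)$ admits all bounds. So it suffices to construct, for each $p\ge1$, one block which fails exactly for $b=p$, and one which fails exactly for $b\ge p$. We use
\begin{equation}
\label{eq:one}
\begin{aligned}
z_1&=(p+1)e_0-pe_1-e_2-e_3+e_4,\\
z_2&=-e_0+pe_5-pe_6+e_7
\end{aligned}
\end{equation}
for the first block, and
\begin{equation}
\label{eq:tail}
\begin{aligned}
z_1&=e_0+e_9+pe_1-pe_2-e_3-e_4,\\
z_2&=-e_0-e_9-pe_5+pe_6+e_7+e_8
\end{aligned}
\end{equation}
for the second.

In both cases the entries of each $z_i$ sum to zero. On the cells not shared with the other vector, $z_i$ has entries of both signs, including an entry $\pm1$ and an entry $\pm p$. Hence $\mathbb Zz_1+\mathbb Zz_2$ is the full set of moves of a configuration. The fiber of $z_i^+$ is $\{z_i^+,z_i^-\}$, so every Markov basis contains $z_1$ and $z_2$. For $b<p$, each fiber has at most one table bounded by $b$.

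If $y-x=u_1z_1+u_2z_2$, we try to go from $x$ to $y$ by $|u_1|$ steps $\pm z_1$ and $|u_2|$ steps $\pm z_2$. The cells which are not shared change monotonically, whatever the order. Without an upper bound we can take first the steps which raise the shared cells. Thus $\{z_1,z_2\}$ is the unique minimal Markov basis in both cases.

Consider \eqref{eq:one}. For $b=p$, the two tables $(z_1+z_2)^\pm$ are admissible, and neither move applies to $(z_1+z_2)^-$. Let $b\ge p+1$. If both kinds of steps change cell 0 in the same direction, any order works. Otherwise, as long as both kinds remain, one of them can be taken. Indeed, the step of size 1 is blocked only at an end of $\{0,\dots,b\}$, and there the opposite step of size $p+1$ fits. When one kind is exhausted, cell 0 moves monotonically to $y(0)$. So this block fails exactly for $b=p$.

Consider \eqref{eq:tail} with $b\ge p$. The two tables $(z_1+z_2)^\pm+be_0$ are admissible. Neither move applies to them, because they have $b$ in cell 0 and 0 in cell 9. So this block fails exactly for $b\ge p$.
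\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

For $A_n$, whether a set of moves connects unrestricted tables is decided by the fibers of sample size two. We have shown that the same question for zero-one tables is PSPACE-complete, even for minimal Markov bases. Thus the difficulty observed by \cite{HT} occurs within a single model with two parameters, and without any moves of high degree.

The bases in Theorems \ref{thm:pspace} and \ref{thm:long} are built for the purpose, and the construction uses the freedom in the choice of spanning trees. The standard moves of \cite{CDDH} form a minimal Markov basis of $A_n$ which always connects zero-one tables. We do not know whether PSPACE-hardness persists for configurations with a unique minimal Markov basis, or when the input is a configuration and all its moves of degree at most two are allowed.

In Theorem \ref{thm:bounds} the degrees of the moves grow with the bounds at which the behavior changes. It remains to determine which sets $U(\cB)$ occur when the degree is fixed.

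\end{document}
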